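\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage{enumitem}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\Err}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}

\begin{document}

\title[Coupling Elephant-Reinforced Networks]
{Coupling Thresholds for Finite Elephant Reinforced Galves--L\"ocherbach Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider finite, strongly connected Galves--L\"ocherbach networks with
Elephant-reinforced synaptic signs, positive excitatory amplitudes, and bounded,
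positive, strictly increasing firing rates. We ask whether two copies that differ
initially in the potential of one neuron, each building its own memory, can be
coupled so that their spike trains almost surely coincide after a finite time.
The answer has two thresholds in the memory parameter $p\in(0,1)$. Common noise
achieves this if and only if $p\le1/2$; for $p>1/2$, when it fails, the number of
unmatched spikes grows like $t^{2p-1}$. Some co-adapted coupling achieves it if
and only if $p\le3/4$. An unrestricted coupling achieves it for every $p$. For
different initial memories we find a parity obstruction to co-adapted coupling,
and we identify the optimal probability of success over all couplings.
\end{abstract}

\maketitle

\section{Introduction}

A neuronal system is called reliable when the same input, presented twice,
eventually produces the same spikes. Single neurons can be very reliable
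\cite{MS}, whereas in a recurrent network one additional spike may cause many
others \cite{London}. In a stochastic model, reliability is a statement about a
coupling of two copies. This paper studies how it is affected by synapses that
remember their entire past.

The memory is that of the Elephant Random Walk of Sch\"utz and Trimper \cite{ST},
which repeats a uniformly chosen earlier step with probability $p$ and reverses it
otherwise. The walk is diffusive for $p<3/4$. For $p>3/4$ its position divided by
$n^{2p-1}$ has a random limit \cite{BB,Bercu,CGS}.

The network is a continuous-time version of the model of Galves and L\"ocherbach
\cite{GL}. Papageorgiou \cite{P} combined the two by letting the signs of the
inputs of each neuron follow an Elephant rule. The state is then $Y=(X,N,S)$,
where $X$ lists the potentials, and $N$ and $S$ list the number and the signed sum
of the inputs received. For strong leakage, he proved that the potentials of two
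copies approach each other exponentially fast when their spikes are maximally
coupled and both use one \emph{prescribed} profile $(N,S)$. A contraction
conditional on a common memory was also obtained for a related finite model in
\cite{NPS}. As noted in \cite{P}, this says nothing about two copies of the actual
process, because an unmatched spike changes the memory. We know of no coupling
result for that situation.

Two copies of the actual process contain a feedback loop. Unmatched spikes
separate the memories, different memories occasionally give different signs, and
each such sign may start a new avalanche of unmatched spikes. We ask whether the
loop ever stops. A coupling \emph{succeeds} if the two spike trains, signs
included, coincide after a finite time. We consider the \emph{synchronous}
coupling, which applies the rules of \cite{P} to the actual process;
\emph{co-adapted} couplings, in which neither copy anticipates the other; and
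arbitrary couplings. That the last two classes can behave differently is
classical; see \cite{Griffeath,Goldstein,BK,HM}.

We work with finite, strongly connected networks with positive excitatory
amplitudes and bounded, positive, strictly increasing firing rates. Suppose that
the two initial states differ only in the potential of one neuron. Whether success
with probability one is possible is then given by the following table
(Corollary~\ref{cor:table}).
\[
\begin{array}{l|ccc}
 & 0<p\le\frac12 & \frac12<p\le\frac34 & \frac34<p<1\\[1mm]\hline
\text{synchronous coupling} & \text{yes} & \text{no} & \text{no}\\
\text{some co-adapted coupling} & \text{yes} & \text{yes} & \text{no}\\
\text{some coupling} & \text{yes} & \text{yes} & \text{yes}
\end{array}
\]
The thresholds do not depend on the graph, the amplitudes or the leakage.

For the synchronous coupling with $p>1/2$ we prove a dichotomy
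(Theorem~\ref{thm:super}). Either the coupling succeeds, or the number of
unmatched spikes and the time-integrated distance between the potentials are both
of exact order $t^{2p-1}$. The second alternative is precisely the event that a
martingale limit is nonzero, and it has positive probability. Thus the exponential
contraction of this coupling in a prescribed environment does not extend to the
actual process, however strong the leakage. In the setting of the table, no
co-adapted coupling has a smaller order for the expected number of discrepancies
(Theorem~\ref{thm:obstruction}).

When the initial memories differ, an arithmetic condition appears. For $p\ne1/2$,
every co-adapted coupling fails almost surely unless the difference of the initial
counters lies in the row space modulo $2$ of the adjacency matrix. Under this
condition, the positive answers in the first two rows of the table remain valid
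(Theorems~\ref{thm:sub} and~\ref{thm:coadapted}). Arbitrary couplings are
insensitive to parity. Their optimal probability of success is $1$ for $p\le3/4$,
and for $p>3/4$ it is the overlap of the laws of the two vectors of Elephant
limits (Theorem~\ref{thm:optimal}).

Several tools are borrowed. The Elephant martingale is that of \cite{Bercu,CGS}.
For a single walk with $p>1/2$, the influence $n^{2p-1}$ of one step is visible in
the urn and tree representations \cite{BB,Kursten}, and a coupling of walks through
common uniform variables appears in \cite{Qin}. We use Poisson thinning as in
\cite{BM}, and we regenerate the potentials by making all neurons fire in order, as
in \cite{DO,HKL}. Our co-adapted coupling adds noise to the largest coordinate of a
vector martingale, a device by which Peres, Popov and Sousi \cite{PPS} obtain
recurrent walks in every dimension. The main work here is to control the
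avalanches, which link the different Elephants and desynchronize their clocks.

The paper is arranged as follows. Section~\ref{sec:model} defines the model and
its couplings, and Section~\ref{sec:obstructions} gives the obstructions to
co-adapted coupling. Section~\ref{sec:cycles} cuts the driving noise into
independent cycles. Sections~\ref{sec:synchronous}, \ref{sec:coadapted} and
\ref{sec:optimal} treat the three rows of the table.

\begin{remark}
All theorems concern the full process $(X,N,S)$, and no contraction condition is
imposed. On the other hand, the network is finite and fires spontaneously. Apart
from Remark~\ref{rem:infinite}, we make no claim about the infinite networks of
\cite{P}.
\end{remark}

\section{The model and its couplings}
\label{sec:model}

The neurons are $1,\dots,m$, with $m\ge2$. Neuron $k$ has a set
$\mathcal N_k\not\ni k$ of targets. A state is $y=(x,n,s)$, with
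$x\in\mathbb R_+^m$, $n\in\mathbb N_0^m$, $s\in\mathbb Z^m$, $|s_j|\le n_j$ and
$s_j\equiv n_j\pmod2$. Fix $0<p<1$ and put
\[
\alpha:=2p-1,\qquad r^j_t:=S^j_t/N^j_t\quad(0/0:=0).
\]
Between spikes, $\dot X^i_t=-a_ig(X^i_t)$. Neuron $k$ fires at rate
$\phi_k(X^k_{t-})$, and its potential is then reset to $0$. At the same time, the
targets $j\in\mathcal N_k$ draw independent signs $\varepsilon_j=\pm1$. The
probability of $+1$ is the \emph{threshold} $(1+\alpha r^j_{t-})/2$. The potential
$X^j$ becomes $X^j+w_{kj}$ if $\varepsilon_j=+1$ and $(X^j-v_{kj})_+$ otherwise,
and $(N^j,S^j)$ becomes $(N^j+1,S^j+\varepsilon_j)$. We call this an \emph{update}
of $j$. Updates of $j$ occur at rate
\[
\Lambda_j(x):=\sum_{k:\,j\in\mathcal N_k}\phi_k(x^k).
\]

We assume throughout:
\begin{enumerate}[label=\textnormal{(A\arabic*)}]
\item the directed graph is strongly connected, and $w_{kj}>0$, $v_{kj}\ge0$ for
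$j\in\mathcal N_k$;
\item each $\phi_k$ is continuous, bounded and strictly increasing, with
$\phi_k(0)>0$;
\item $a_i\ge0$, and $g\ge0$ is Lipschitz with $g(0)=0$.
\end{enumerate}
For example, $g(x)=x$ and $\phi_k(x)=2-e^{-x}$, with large $a_i$, also satisfy the
contraction hypotheses of \cite[Section~5]{P}.

Set $\underline\phi:=\min_k\phi_k(0)$, $\overline\phi:=\max_k\sup\phi_k$ and
$p_*:=\min(p,1-p)$. All thresholds lie in $[p_*,1-p_*]$. For each $j$, fix a neuron
$\iota(j)$ with $j\in\mathcal N_{\iota(j)}$. With
$\lambda:=\operatorname{Lip}(g)\max_ia_i$, two solutions of the flow of one neuron
satisfy
\begin{equation}\label{eq:flow}
|x_t-\wh x_t|\ge e^{-\lambda t}|x_0-\wh x_0|,
\end{equation}
and $0$ is a solution. We write $|\cdot|$ for the Euclidean norm and $e_j$ for the
coordinate vectors. Constants $c,C>0$ are deterministic and may depend on the model
and, unless we say otherwise, on the initial states. In almost sure statements, the
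constants implied by $O(\cdot)$ and $\asymp$ may be random.

The \emph{spike train} records the time, the neuron and the signs of every spike.
Its law from the state $y$ is denoted by $P_y$. Consider a coupling of copies $Y$
and $\wh Y$ started from $y=(x,n,s)$ and $\wh y=(\wh x,\wh n,\wh s)$. A spike is
\emph{unmatched} if the same neuron does not fire at the same time in the other
copy. A \emph{discrepancy} is an unmatched spike, or a matched spike with different
signs. Let $\Err^{\rm sp}_t\le\Err_t$ be the numbers of unmatched spikes and of
discrepancies in $[0,t]$. The coupling \emph{succeeds} on the event
$\{\Err_\infty<\infty\}$. Since every neuron is reset infinitely often, on this
event $X_t=\wh X_t$ for all large $t$.

A coupling is \emph{co-adapted} if both copies are adapted to one filtration
$(\mathcal F_t)$ in which each spike train has the intensities described above. In
the \emph{synchronous} coupling, neuron $k$ fires in both copies at the smaller of
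its two rates, and in one copy only at the difference of the rates. At a matched
spike, the two signs of a target are obtained by comparing one uniform variable
with the two thresholds. These are the rules of \cite[Sections~5 and~6]{P}. As
there, $H(x,\wh x):=\sum_iq_i|x^i-\wh x^i|$ with fixed weights $q_i>0$.

Write
\[
D:=S-\wh S,\qquad K:=N-\wh N .
\]
Let $\mathcal C\subset\mathbb F_2^m$ be the span of the indicator vectors
$\one_{\mathcal N_k}$. We call $y$ and $\wh y$ \emph{compatible} if
$n-\wh n\bmod2$ belongs to $\mathcal C$. A spike of $k$ adds $\one_{\mathcal N_k}$
to the counters, so in every coupling
\begin{equation}\label{eq:parity}
D_t\equiv K_t\in n-\wh n+\mathcal C\pmod 2 .
\end{equation}

\subsection{The Elephant martingales}

Let $\gamma_0:=1$ and $\gamma_i:=\Gamma(i+\alpha)/\Gamma(i)$ for $i\ge1$. Then
$\gamma_{i+1}=(1+\alpha/i)\gamma_i$ for $i\geq1$, and $\gamma_i\sim i^\alpha$. Define
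\[
M^j_t:=S^j_t/\gamma_{N^j_t},\qquad \Delta:=M-\wh M .
\]
An update of $j$ with sign $\varepsilon$ changes $M^j$ by
\begin{equation}\label{eq:jump}
(\varepsilon-\alpha r^j_{t-})/\gamma_{N^j_{t-}+1}.
\end{equation}
This quantity is centered and never zero. Hence $\Delta$ is a martingale in every
co-adapted coupling. If $N^j,\wh N^j\ge1$, then
\begin{equation}\label{eq:r}
N^j(r^j-\wh r^j)=D^j-\wh r^jK^j .
\end{equation}
If in addition $N^j/\wh N^j$ lies in a fixed compact subset of $(0,\infty)$, then
\begin{equation}\label{eq:Delta}
|\gamma_{N^j}\Delta^j-D^j|
=|\wh S^j|\,\bigl|1-\gamma_{N^j}/\gamma_{\wh N^j}\bigr|
\le C|\wh r^j||K^j| .
\end{equation}

Let $\mathsf S^j_i$, $i\ge n_j$, be the value of $S^j$ while $N^j=i$. The sequences
$\mathsf S^j$ are independent Elephant Random Walks started from $(n_j,s_j)$, since
the signs of each neuron can be drawn in advance. We record two standard estimates.

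\begin{lemma}\label{lem:erw}
Let $\kappa_0:=\min(1/2,1-\alpha)$. For $0<\kappa<\kappa_0$, $b\ge1$ and $\ell\ge1$,
\[
\Bigl\|\sup_{i\ge\ell\vee n_j}|\mathsf S^j_i|/i\Bigr\|_{L^b}\le C_{b,\kappa}\ell^{-\kappa}.
\]
In particular, $r_t\to0$ almost surely. If $p>3/4$, then $M_t$ converges almost
surely and in $L^2$ to a vector $L$, whose law $\mu_{n,s}$ depends only on $p,n,s$,
and
\[
\E\sup_{i\ge\ell\vee n_j}|\mathsf S^j_i/\gamma_i-L^j|^2\le C\ell^{1-2\alpha}.
\]
\end{lemma}

\begin{proof}
The martingale $\mathsf S^j_i/\gamma_i$ has increments bounded by $2/\gamma_i$.
Burkholder's inequality gives
$\|\mathsf S^j_i/i\|_{L^b}\le C_bi^{-\kappa_0}\sqrt{\log(i+1)}$. Summing the $b$-th
powers over $i\ge\ell$, with $b$ large, proves the first bound. For $\alpha>1/2$ we
have $\sum_{i>\ell}\gamma_i^{-2}\le C\ell^{1-2\alpha}$, and the rest follows from
Doob's inequality.
\end{proof}

\section{Obstructions to co-adapted coupling}
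\label{sec:obstructions}

\begin{proposition}\label{prop:parity}
If $p\ne1/2$ and $y,\wh y$ are not compatible, every co-adapted coupling fails
almost surely.
\end{proposition}

\begin{proof}
For each $j$, the process
\[
D^j_t-\alpha\int_0^t\bigl(\Lambda_j(X_u)r^j_u-\Lambda_j(\wh X_u)\wh r^j_u\bigr)\,du
\]
is a martingale with bounded jumps. Almost surely it therefore tends neither to
$+\infty$ nor to $-\infty$. On the event of success, $X=\wh X$ and $(D,K)$ is
constant after some time. By \eqref{eq:parity}, the final value $d_j$ of some $D^j$
is odd. By \eqref{eq:r}, $r^j_t-\wh r^j_t\sim d_j/N^j_t$. Since $N^j_t=O(t)$ and
$\Lambda_j\ge\underline\phi$, the integral tends to $+\infty$ or to $-\infty$.
Hence success has probability zero.
\end{proof}

\begin{theorem}\label{thm:obstruction}
Let $p>1/2$, and suppose that $\Lambda_j(x)\ne\Lambda_j(\wh x)$ for some $j$. There
are $c,t_1>0$ such that every co-adapted coupling satisfies
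\[
\E\,\Err_t\ge c\,t^{2p-1},\qquad t\ge t_1 .
\]
If $p>3/4$, every co-adapted coupling also fails with probability at least $c$.
\end{theorem}

\begin{proof}
As $t\downarrow0$, $\PP(N^j_t>n_j)=\Lambda_j(x)t+o(t)$, and similarly for the second
copy. Fix $t_0$ at which these two probabilities differ. In any coupling, with
probability at least $c$, exactly one copy has updated $j$ by time $t_0$. By
\eqref{eq:jump}, $\Delta^j$ has then made a jump of modulus at least $c$. Since
$\Delta^j$ is a martingale, $\E(\Delta^j_{t_0})^2\ge c$. Its fourth moment is
bounded in terms of the marginal laws, so H\"older's inequality gives
$\E|\Delta^j_{t_0}|\ge c$. By Jensen's inequality,
\begin{equation}\label{eq:L1}
\E|\Delta^j_t|\ge c,\qquad t\ge t_0 .
\end{equation}

The rate $\Lambda_j$ is bounded above and below. Thus $ct\le N^j_t,\wh N^j_t\le Ct$
outside an event of exponentially small probability. Where these bounds hold,
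\eqref{eq:Delta} gives $|\Delta^j_t|\le Ct^{-\alpha}(1+\Err_t)$. The exceptional
event contributes $o(1)$ to \eqref{eq:L1}, because $\E(\Delta^j_t)^2\le C(1+t)$.
This proves the first assertion.

For $p>3/4$, \eqref{eq:L1} gives $\E|L^j-\wh L^j|\ge c$, and the Cauchy--Schwarz
inequality gives $\PP(L\ne\wh L)\ge c$. On the event of success, $D$ and $K$ are
bounded, so $L=\wh L$ by \eqref{eq:Delta}.
\end{proof}

\begin{remark}\label{rem:infinite}
The last proof applies without change to an infinite network with continuous
firing rates, provided that $\sum_k\sup\phi_k<\infty$ and $\inf\Lambda_j>0$.
\end{remark}

\begin{remark}
On the complete graph, $\mathcal C=\mathbb F_2^m$ if $m$ is even, so all states are
compatible. If $m$ is odd, compatibility means that $\sum_j(n_j-\wh n_j)$ is even.
\end{remark}

\section{Regeneration cycles}
\label{sec:cycles}

Take a Poisson process of rate $2m\overline\phi$ on $\mathbb R_+$. Give each point
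independent uniform marks
\[
I\in\{1,\dots,m\},\qquad Z,Z'\in[0,2\overline\phi],\qquad U,U'\in[0,1]^m .
\]
At a point at time $t$, neuron $I$ of the first copy fires if
$Z\le\phi_I(X^I_{t-})$. Its target $j$ then receives $+1$ exactly when $U^j$ is at
most the threshold of $j$. The second copy follows the same rule, possibly with
primed marks, as specified below.

A point is \emph{$k$-sure} if $I=k$, both $Z$ and $Z'$ are at most
$\underline\phi$, and all coordinates of $U$ and $U'$ are at most $p_*$. At such a
point, $k$ fires in both copies and all signs are $+1$, whatever the states. A
\emph{reset word} consists of $m$ consecutive points that are
$1$-sure, \dots, $m$-sure. At its end, the potentials of the two copies are equal,
are at most $m\max w_{kj}$, and depend only on the time gaps within the word.

Let $\tau_0=0$, and let $\tau_\ell$ be the end of the first reset word lying
entirely after $\tau_{\ell-1}$. \emph{Cycle $\ell$} is the marked process on
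$(\tau_{\ell-1},\tau_\ell]$. The cycles are independent and identically distributed.
The \emph{size} $\xi_\ell$ of a cycle is its number of points plus its duration. It
has an exponential moment, so almost surely $\xi_\ell=O(\log\ell)$ and
$\tau_\ell\sim\ell\,\E\tau_1$. Let $\G_\ell$ be generated by the first $\ell$
cycles, and write $\E_\ell$, $\PP_\ell$ for conditioning on $\G_\ell$. We
abbreviate $N(\ell):=N_{\tau_\ell}$, and likewise for other processes. For
$\ell\ge1$,
\[
X(\ell)=\wh X(\ell),\qquad N^j(\ell),\wh N^j(\ell)\ge\ell .
\]
In particular, after $\tau_\ell$ an update changes $r^j$ or $\wh r^j$ by at most
$2/\ell$.

Fix an integer $h\ge1$, to be chosen in Section~\ref{sec:coadapted}. In a
\emph{cycle coupling}, cycle $\ell+1$ is run in one of the following modes, chosen
in a $\G_\ell$-measurable way.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item \emph{Common}: the second copy uses $(Z,U)$.
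\item \emph{Free}: the second copy uses $(Z',U')$.
\item \emph{$j$-probe}: let $T$ be the event that the first $h+1$ points after
$\tau_\ell$ arrive within unit time, that the first $h$ are $\iota(j)$-sure, and
that the last has $I=\iota(j)$ and $Z\le\underline\phi$. The second copy uses
$(Z,U)$, except that on $T$ it replaces $U^j$ by $U'^j$ at point $h+1$.
\end{enumerate}
On $T$ no reset word ends among these $h+1$ points, since $m\ge2$. Cycle couplings
are co-adapted, and the synchronous coupling is the one with only common cycles.
Since $|\Delta_t|\le C(\xi_1+\dots+\xi_\ell)^2$ for $t\le\tau_\ell$, the sequence
$\Delta(\ell)$ is a martingale.

\begin{lemma}\label{lem:compare}
Run one cycle twice, from the same potentials and with the same marks, using two
predictable families of thresholds. Suppose that, as long as the runs agree, their
thresholds at the $i$-th point differ by at most $i\delta$. Then, for every $b\ge0$,
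\[
\E[\xi^b;\ \text{the runs differ}]\le C_b\,\delta .
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the number of points of the cycle and $t_i$ the time of the $i$-th
point. If the runs first differ at point $i$, then $\nu\ge i$ and one of the $m$
sign marks used there lies between the two thresholds. Moreover,
$\xi\le i+t_i+\xi'$, where $\xi'$ is the size of the stretch needed to complete a
new reset word after $t_i$. The variable $\xi'$ has the law of $\xi$, and the sign
marks of point $i$ are independent of the earlier points, of $t_i$ and of $\xi'$.
The expectation is thus at most
$m\delta\sum_ii\,\E[(i+t_i+\xi')^b;\nu\ge i]$, and this series converges.
\end{proof}

The \emph{neutral run} of a cycle is obtained by replacing all thresholds of both
copies by $1/2$. Fix $0<\kappa<\kappa_0$, with $\kappa=0.49$ if $p\le3/4$. For
$\ell\geq1$, let $G_\ell$ be the event
\[
\max_j\bigl(N^j(\ell)\vee\wh N^j(\ell)\bigr)\le2\ell\,\E\xi_1,\qquad
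|r(\ell)|\vee|\wh r(\ell)|\le\ell^{-\kappa},\qquad
|K(\ell)|\le\ell^{1-\kappa}.
\]

\begin{lemma}\label{lem:good}
In every cycle coupling, $\PP(G_\ell^c)=O(\ell^{-b})$ for every $b$. In particular,
almost surely $G_\ell$ holds for all large $\ell$.
\end{lemma}

\begin{proof}
The first condition is handled by Cram\'er's bound for $\xi_1+\dots+\xi_\ell$, and
the second by Lemma~\ref{lem:erw} with some $\kappa'\in(\kappa,\kappa_0)$.

In the neutral run of cycle $\ell+1$, $\ell\ge1$, the increment of $K$ is
symmetric. Indeed, exchange the primed and unprimed marks wherever the second copy
uses a primed one. This preserves the law of the cycle and its end point, and it
exchanges the two copies. Lemma~\ref{lem:compare}, applied to each copy and its
neutral run, now gives
\[
\bigl|\E_\ell[K(\ell+1)-K(\ell)]\bigr|\le C\bigl(|r(\ell)|+|\wh r(\ell)|+1/\ell\bigr).
\]
Also $|K(\ell+1)-K(\ell)|\le C\xi_{\ell+1}$. Lemma~\ref{lem:erw} and Burkholder's
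inequality yield $\|K(\ell)\|_{L^b}\le C_b\ell^{1-\kappa'}$ for every $b$, and
Markov's inequality completes the proof.
\end{proof}

By \eqref{eq:r} and \eqref{eq:Delta}, there is $C_1$ such that on $G_\ell$, at time
$\tau_\ell$,
\begin{equation}\label{eq:dictionary}
\sum_j\Bigl(|N^j(r^j-\wh r^j)-D^j|+|\gamma_{N^j}\Delta^j-D^j|\Bigr)
\le C_1\ell^{-\kappa}|K| .
\end{equation}
This uses only the first two conditions in $G_\ell$. Put
$Q_\ell:=|D(\ell)|+\ell^{-\kappa}|K(\ell)|$. On $G_\ell$ it follows that
\begin{equation}\label{eq:Q}
cQ_\ell\le\ell^\alpha|\Delta(\ell)|+\ell^{-\kappa}|K(\ell)|\le CQ_\ell .
\end{equation}
Let $B_\ell$ be the event that cycle $\ell$ contains a discrepancy. We then call the
cycle \emph{discordant}.

\begin{lemma}\label{lem:common}
On $G_\ell$, if cycle $\ell+1$ is common, then for every $b\ge0$
\begin{align}
\E_\ell[\xi_{\ell+1}^b;B_{\ell+1}]&\le C_b\,Q_\ell/\ell,\label{eq:seed}\\
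\E_\ell|\Delta(\ell+1)-\Delta(\ell)|^2&\le C\ell^{-2\alpha-1}Q_\ell .\label{eq:var}
\end{align}
\end{lemma}

\begin{proof}
Until the first discrepancy, $D$ and $K$ are constant. By \eqref{eq:r}, the
thresholds at the $i$-th point then differ by at most
\[
\ell^{-1}\bigl(|D(\ell)|+(\ell^{-\kappa}+2i/\ell)|K(\ell)|\bigr)\le3iQ_\ell/\ell .
\]
Lemma~\ref{lem:compare} gives \eqref{eq:seed}.

By \eqref{eq:jump}, $|\Delta(\ell+1)-\Delta(\ell)|\le C\xi_{\ell+1}^2\ell^{-\alpha}$.
With \eqref{eq:seed}, this bounds the contribution of $B_{\ell+1}$ to
\eqref{eq:var}. Outside $B_{\ell+1}$, an update changes $\Delta^j$ by at most
\[
\frac{|r^j-\wh r^j|}{\gamma_{N^j+1}}
+2\Bigl|\frac1{\gamma_{N^j+1}}-\frac1{\gamma_{\wh N^j+1}}\Bigr|
\le C\xi_{\ell+1}\,\ell^{-\alpha-1}\bigl(|D(\ell)|+|K(\ell)|\bigr).
\]
There are at most $\xi_{\ell+1}$ updates of $j$, and
$(|D(\ell)|+|K(\ell)|)^2\le C\ell Q_\ell$ on $G_\ell$. This proves \eqref{eq:var}.
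\end{proof}

We shall use two standard facts \cite[Chapter~12]{Williams}. The first is the
conditional Borel--Cantelli lemma. For an adapted sequence of events, the number
that occur and the sum of their one-step conditional probabilities are almost
surely both finite, or both infinite with asymptotically equivalent partial sums.
The second follows from the strong law for martingales. For adapted
square-integrable $V_l\ge0$, almost surely
\begin{equation}\label{eq:slln}
\sum_{l\le\ell}V_l=O\Bigl(1+\sum_{l\le\ell}\E_{l-1}[V_l+V_l^2]\Bigr).
\end{equation}

\section{The synchronous coupling}
\label{sec:synchronous}

In this section every cycle is common. Define
\[
J(\ell):=\xi_1^2+\sum_{l=2}^\ell\xi_l^2\one_{B_l}.
\]
During cycle $l$ the potentials are at most $C\xi_l$. For $l\ge2$ they agree
throughout the cycle unless it is discordant. Hence
\begin{equation}\label{eq:J}
|D(\ell)|+|K(\ell)|+\Err_{\tau_\ell}+\int_0^{\tau_\ell}H(X_u,\wh X_u)\,du\le CJ(\ell).
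\end{equation}
By \eqref{eq:seed} and \eqref{eq:slln}, almost surely
\begin{equation}\label{eq:Jpath}
J(\ell)=O\Bigl(1+\sum_{l<\ell}Q_l/l\Bigr).
\end{equation}

The next lemma explains why the size of the avalanches does not affect the
threshold. They add variance to $\Delta$ but no drift, so they enter the estimate
only under a square root. To absorb the events $G_\ell^c$, set
\[
R:=\sum_{\ell\ge1}\ell^5(\xi_1+\dots+\xi_{\ell+1})^4\one_{G_\ell^c}.
\]
By Lemma~\ref{lem:good}, $\E R<\infty$. Outside $G_\ell$, each of $Q_\ell$,
$\xi_{\ell+1}^2$ and $|\Delta(\ell+1)-\Delta(\ell)|^2$ is at most $CR\ell^{-5}$.

\begin{lemma}\label{lem:moment}
Let $\alpha\ne0$. There are constants $\ell_*$ and $C$ such that, for
$\ell\ge\ell_0\ge\ell_*$ and
\[
\beta:=1+\ell_0^\alpha|\Delta(\ell_0)|+\ell_0^{-\kappa}|K(\ell_0)|+\E_{\ell_0}R,
\]
we have $\E_{\ell_0}Q_\ell\le C\beta(\ell/\ell_0)^{\alpha_+}$. If $\alpha>0$, then also
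\begin{equation}\label{eq:L2}
\E_{\ell_0}|\Delta(\ell)|^2\le|\Delta(\ell_0)|^2+C\beta\ell_0^{-2\alpha}.
\end{equation}
Consequently, for $t\ge2$, both $\E J(\lceil t\rceil)$ and $\E\,\Err_t$ are at most
$Ct^\alpha$ if $\alpha>0$, and at most $C\log t$ if $\alpha<0$.
\end{lemma}

\begin{proof}
Fix $\ell_1\ge\ell_0\ge2$ and put
\[
A:=\beta+\max_{\ell_0\le\ell\le\ell_1}(\ell/\ell_0)^{-\alpha_+}\E_{\ell_0}Q_\ell<\infty .
\]
Sum the bounds of Lemma~\ref{lem:common}, using $R$ outside the good events and the
orthogonality of the increments of $\Delta$. For $\ell_0\le\ell\le\ell_1$ we get
\begin{align}
\E_{\ell_0}|K(\ell)|&\le|K(\ell_0)|+CA(\ell/\ell_0)^{\alpha_+}\log\ell,\nonumber\\
\E_{\ell_0}|\Delta(\ell)|^2&\le|\Delta(\ell_0)|^2
+CA\sum_{l=\ell_0}^{\ell-1}(l/\ell_0)^{\alpha_+}l^{-2\alpha-1}.\label{eq:L2A}
\end{align}
The last sum is at most $C\ell_0^{-2\alpha}$ if $\alpha>0$, and at most
$C\ell^{-2\alpha}$ if $\alpha<0$. In both cases,
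\[
\ell^{2\alpha}\E_{\ell_0}|\Delta(\ell)|^2\le(\ell/\ell_0)^{2\alpha_+}(\beta^2+CA).
\]
Inserting these bounds in \eqref{eq:Q} gives
\[
A\le C\Bigl(\beta+\sqrt A+A\sup_{\ell\ge\ell_0}\ell^{-\kappa}\log\ell\Bigr).
\]
For $\ell_*$ large, the last term contributes at most $A/2$. Since $\beta\geq1$, we
obtain $A\le C\beta$, uniformly in $\ell_1$. This proves the first bound, and
\eqref{eq:L2} follows from \eqref{eq:L2A}.

Taking $\ell_0=\ell_*$ gives $\E Q_\ell\le C\ell^{\alpha_+}$, and \eqref{eq:seed}
gives the bound on $\E J$. For $C$ large, the event $\{\tau_{\lceil Ct\rceil}<t\}$
has exponentially small probability, and $\Err_t$ never exceeds the number of
Poisson points in $[0,t]$. The bound on $\E\,\Err_t$ now follows from \eqref{eq:J}.
\end{proof}

We next show that one wrong sign can have no further effect, and that it can also
start an avalanche with any prescribed parities.

\begin{lemma}\label{lem:avalanche}
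Let $\alpha\ne0$, $\ell\ge1$, $j\in\{1,\dots,m\}$ and $z\in\{1,2\}^m$. Given
$\G_\ell$, each of the following events has probability at least
$c|r^j(\ell)-\wh r^j(\ell)|$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $D(\ell+1)=D(\ell)+2\operatorname{sgn}\bigl(\alpha(r^j(\ell)-\wh r^j(\ell))\bigr)e_j$,
and the integral of $H$ over cycle $\ell+1$ is at least $c$.
\item In cycle $\ell+1$ each neuron $k$ has exactly $z_k$ unmatched spikes, and
$|D(\ell+1)-D(\ell)|\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prescribe the marks of the cycle. A sign can be forced, whatever the memory, by
requiring its mark to be below $p_*$ or above $1-p_*$. At all points before the
final reset word we require $Z'>\underline\phi$, so that the cycle does not end
early.

At the first point, let $\iota(j)$ fire in both copies, let $U^j$ fall between the
two thresholds, and force all other signs to be $+1$. This has probability
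$c|r^j(\ell)-\wh r^j(\ell)|$. It changes $D$ as in (a) and leaves
$|X^j-\wh X^j|\ge w_{\iota(j)j}$. For (a), require no point during the next unit of
time, followed by a reset word, and use \eqref{eq:flow}.

For (b), call a neuron \emph{split} if its two potentials differ. By
\eqref{eq:flow}, the flow keeps split neurons split and positive potentials
positive. By (A1), we can list the neurons as $k_1=j,k_2,\dots,k_m$ so that each
$k_i$ with $i\ge2$ is a target of an earlier neuron $k_i'$. Put $k_1':=\iota(j)$.
Treat $k_1,\dots,k_m$ in turn as follows.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item Let $k_i'$ fire in both copies, with all signs $+1$.
\item Let $k_i$ fire only in the copy where its potential is larger.
\item If $z_{k_i}=2$, let $k_i$ then fire only in the other copy.
\end{enumerate}
At each unmatched spike, choose for every target a sign that leaves it split. This
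is possible because $x+w\ne(x-v)_+$. An untreated target of a treated neuron then
stays split until its own turn. Hence $k_i$ is split when its turn comes, and after
(1) its potentials are distinct and positive. After (2), one is zero and the other
is positive. Since $\phi_{k_i}$ is strictly increasing, (2) and (3) are achieved by
placing $Z$ strictly between the two rates. Finish with a reset word.

After the first point, we have prescribed at most $4m$ points through strict
inequalities that do not involve the memories. These inequalities survive small
changes of the times, the marks and the starting potentials $X(\ell)$. Since
$X(\ell)$ lies in a fixed compact set, their probability is bounded below.
\end{proof}

\begin{theorem}\label{thm:sub}
The synchronous coupling succeeds almost surely if $p=1/2$, or if $p<1/2$ and
$y,\wh y$ are compatible. If $p<1/2$ and they are not compatible, then
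\[
\liminf_{t\to\infty}\frac{\Err^{\rm sp}_t}{\log t}>0\quad\text{almost surely},
\qquad \E\,\Err_t=O(\log t).
\]
\end{theorem}

\begin{proof}
For $p=1/2$ all thresholds equal $1/2$, and there is no discrepancy after $\tau_1$.
Let $p<1/2$. By Lemma~\ref{lem:moment}, $\sum_\ell\ell^{-1-\kappa}J(\ell)$ has finite
mean. Since $J$ is nondecreasing, \eqref{eq:J} gives, almost surely,
\begin{equation}\label{eq:Ksmall}
\sum_\ell\ell^{-1-\kappa}|K(\ell)|<\infty,\qquad\ell^{-\kappa}|K(\ell)|\to0 .
\end{equation}

Assume compatibility, and work on the event of failure. Let $\mathcal R$ be the set
of values that $D(\ell)$ takes infinitely often. It is nonempty by Fatou's lemma,
because $\sup_\ell\E|D(\ell)|<\infty$. Let $d\in\mathcal R$. There are infinitely
many discordant cycles, and $D$ is constant between them. Thus
$\{D(\ell)=d\}\cap B_{\ell+1}$ occurs infinitely often. By \eqref{eq:seed} and the
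conditional Borel--Cantelli lemma,
$\sum_\ell\one_{\{D(\ell)=d\}}Q_\ell/\ell=\infty$. In view of \eqref{eq:Ksmall},
\[
d\ne0\qquad\text{and}\qquad\sum_\ell\ell^{-1}\one_{\{D(\ell)=d\}}=\infty .
\]
Choose $j$ with $d_j\ne0$. By \eqref{eq:dictionary}, for large $\ell$ with
$D(\ell)=d$, the difference $r^j(\ell)-\wh r^j(\ell)$ has the sign of $d_j$ and
modulus at least $c/\ell$. Each event of Lemma~\ref{lem:avalanche} therefore occurs
infinitely often with $D(\ell)=d$. As $d$ ranges over a countable set, all this
holds simultaneously for every $d\in\mathcal R$.

By \eqref{eq:parity}, we can choose $z$ with
$\sum_kz_k\one_{\mathcal N_k}\equiv d\pmod2$. Event (b) then leads to one of
finitely many points of $2\mathbb Z^m$, so $\mathcal R$ meets $2\mathbb Z^m$. Take
$d\in\mathcal R\cap2\mathbb Z^m$ of minimal norm and $j$ with $d_j\neq0$. Since
$\alpha<0$, event (a) shows that $d-2\operatorname{sgn}(d_j)e_j\in\mathcal R$. This
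contradicts minimality, so failure has probability zero.

Without compatibility, $D(\ell)\ne0$ for all $\ell$. By \eqref{eq:dictionary} and
\eqref{eq:Ksmall}, $|r(\ell)-\wh r(\ell)|\ge c/\ell$ for large $\ell$. The lower
bound follows from Lemma~\ref{lem:avalanche}(b) and the conditional Borel--Cantelli
lemma. The upper bound is in Lemma~\ref{lem:moment}.
\end{proof}

\begin{theorem}\label{thm:super}
Let $p>1/2$ and $y\ne\wh y$. In the synchronous coupling, the limits
\[
W^j:=\lim_{t\to\infty}\frac{S^j_t-\wh S^j_t}{(N^j_t)^{2p-1}}
\]
exist almost surely, and $\PP(W\ne0)>0$. Almost surely, the coupling succeeds on
$\{W=0\}$, whereas on $\{W\ne0\}$
\[
\Err^{\rm sp}_t\asymp\Err_t\asymp\int_0^tH(X_u,\wh X_u)\,du\asymp t^{2p-1},
\qquad t\to\infty .
\]
Moreover, $\E\,\Err_t=O(t^{2p-1})$.
\end{theorem}

\begin{proof}
The last assertion is in Lemma~\ref{lem:moment}. By \eqref{eq:L2}, $\Delta(\ell)$
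converges almost surely and in $L^2$; call its limit $W$. By \eqref{eq:Q},
\eqref{eq:J} and \eqref{eq:Jpath},
\[
J(\ell)=O\Bigl(\ell^\alpha+\sum_{l<\ell}l^{-1-\kappa}J(l)\Bigr).
\]
Gronwall's lemma gives $J(\ell)=O(\ell^\alpha)$, which proves the three upper
bounds. It also gives $\ell^{-\kappa}|K(\ell)|=o(\ell^\alpha)$. By
\eqref{eq:dictionary}, $D^j(\ell)/\gamma_{N^j(\ell)}\to W^j$. Since
$\xi_\ell=O(\log\ell)$, this is the limit in the statement. On $\{W^j\ne0\}$ we
obtain $|r^j(\ell)-\wh r^j(\ell)|\asymp\ell^{\alpha-1}$. The three lower bounds
follow from Lemma~\ref{lem:avalanche} and the conditional Borel--Cantelli lemma.

Suppose that $W=0$ almost surely. Then $\Delta(\ell)=\E_\ell W=0$ for all $\ell$, and
$\Delta_t\equiv0$ by optional stopping. If $x\ne\wh x$, the first point is an
unmatched spike with positive probability, and $\Delta$ jumps there by
\eqref{eq:jump}. So $x=\wh x$. For each $j$ and each sign, the first point gives that
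sign to $j$ in both copies with positive probability. Hence
\[
(s_j\pm1)/\gamma_{n_j+1}=(\wh s_j\pm1)/\gamma_{\wh n_j+1}
\]
for both signs. As $(\gamma_i)_{i\geq1}$ is strictly increasing,
$(n,s)=(\wh n,\wh s)$. This contradicts $y\ne\wh y$.

It remains to show that failure implies $W\ne0$. On the event of failure,
\begin{equation}\label{eq:Dlarge}
|D(\ell_0)|>2C_1\ell_0^{-\kappa}|K(\ell_0)|\qquad\text{for infinitely many }\ell_0 .
\end{equation}
Indeed, otherwise $Q_\ell=O(\ell^{-\kappa}J(\ell))$, and $J$ is bounded by
\eqref{eq:Jpath} and Gronwall's lemma. Take a large $\ell_0$ as in
\eqref{eq:Dlarge} and put $u:=\ell_0^\alpha|\Delta(\ell_0)|$. By
\eqref{eq:dictionary}, $u\ge c|D(\ell_0)|$. Also $|D(\ell_0)|\ge1$, since $D(\ell_0)$
is a nonzero integer vector. Thus $u\ge c$ and $\beta\le C(1+\E_{\ell_0}R)u$. By the
Cauchy--Schwarz inequality and \eqref{eq:L2},
\[
\PP_{\ell_0}(W\ne0)\ge\frac{|\E_{\ell_0}W|^2}{\E_{\ell_0}|W|^2}
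\ge\frac{u^2}{u^2+C\beta}\ge\frac{c}{1+\E_{\ell_0}R}.
\]
As $\ell_0\to\infty$, the left side tends to $\one_{\{W\ne0\}}$, and
$\E_{\ell_0}R\to R<\infty$. Hence $W\ne0$.
\end{proof}

\begin{remark}
For $p>1/2$ and $y\neq\wh y$, Fatou's lemma gives
$\int_0^t\E H(X_u,\wh X_u)\,du\ge ct^{2p-1}$ for large $t$. This includes parameters
for which, by \cite{P}, the same coupling rules make $\E H$ decay exponentially in
every common prescribed environment.
\end{remark}

\section{A successful co-adapted coupling up to \texorpdfstring{$p=3/4$}{p=3/4}}
\label{sec:coadapted}

In this section $0<\alpha\le1/2$ and $\kappa=0.49$. We steer $\Delta$ towards the
origin by creating sign disagreements on purpose. An arbitrary disagreement may
start an avalanche that moves $\Delta$ in all directions. A probe first drives the
neuron to a potential where its firing rate is almost constant, which makes an
avalanche unlikely. Let $f_h:=\PP(T)>0$.

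\begin{lemma}\label{lem:probe}
In the neutral run of a $j$-probe started from equal potentials, the increment of
$D$ is $\chi_0+\chi_1$, where
\[
\chi_0\in\{0,\pm2e_j\},\qquad\E|\chi_0|^2=2f_h,\qquad\E|\chi_1|^2\le\epsilon_hf_h .
\]
Here $\epsilon_h\to0$ as $h\to\infty$, uniformly in the starting potentials.
\end{lemma}

\begin{proof}
Outside $T$ there is no discrepancy. On $T$, let $\chi_0$ be the increment at point
$h+1$, where the two signs of $j$ are independent and symmetric. Let $\chi_1$ be the
later increment. Let $\xi'$ be the size of the stretch needed to complete a new
reset word after point $h+1$. It has the law of $\xi_1$ and is independent of the
first $h+1$ points, and $|\chi_1|\le C\xi'$.

Until the next spike of $j$, the potentials differ at most at $j$. If that spike is
matched, then $\chi_1=0$. Fix $A>0$. On $T\cap\{\xi'\le A\}$, from point $h+1$ until
that spike, both potentials of $j$ are at least
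\[
x_h:=\Bigl(e^{-\lambda(1+A)}h\,w_{\iota(j)j}-(1+A)\max_kv_{kj}\Bigr)_+ .
\]
The spike can then be unmatched only if one of the next $A$ marks $Z$ lies in
$[\phi_j(x_h),\sup\phi_j]$. Therefore
\[
\PP(\chi_1\ne0\mid T)\le\PP(\xi_1>A)+A\,\frac{\sup\phi_j-\phi_j(x_h)}{2\overline\phi}.
\]
Let $h\to\infty$ and then $A\to\infty$, and apply the Cauchy--Schwarz inequality
conditionally on $T$.
\end{proof}

\begin{lemma}\label{lem:F}
For $\eta>0$ small enough, the function
\[
F(z):=\sum_{i=1}^m\bigl(z_i^2+\eta|z|^2\bigr)^{1/4},\qquad z\in\mathbb R^m,
\]
has the following property. If $z\ne0$, $|z_j|=\max_i|z_i|$ and $u=\theta e_j+u'$,
then
\[
F(z+u)\le F(z)+\nabla F(z)\cdot u
+|z|^{-3/2}\Bigl(-\frac{\theta^2}{32}+C|u'|^2+C\frac{|u|^3}{|z|}\Bigr).
\]
\end{lemma}

\begin{proof}
Since $F$ is homogeneous of degree $1/2$, we may take $|z|=1$, so that
$|z_j|\ge m^{-1/2}$. For $i\ne j$, the second derivative in $z_j$ of the $i$-th term
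is at most $\eta^{1/4}/2$. That of the $j$-th term converges uniformly to
$-|z_j|^{-3/2}/4\le-1/4$ as $\eta\to0$. Fix $\eta$ such that
$\partial_{jj}F(z)\le-1/8$ for all such $z$. Then
$\frac12\nabla^2F(z)(u,u)\le-\theta^2/32+C|u'|^2$. The Taylor remainder is at most
$C|u|^3$: by smoothness if $|u|\le1/2$, and by the bound $F(z+u)\le C|z+u|^{1/2}$
otherwise.
\end{proof}

\begin{lemma}\label{lem:drift}
There are $h$, $\varrho$, $\ell_*$ and $c_*>0$ with the following property. Let
$\ell\ge\ell_*$. Suppose that $G_\ell$ holds, that
$\ell^\alpha|\Delta(\ell)|>\varrho$, and that cycle $\ell+1$ is a $j$-probe with
$|\Delta^j(\ell)|$ maximal. Then
\[
\E_\ell F(\Delta(\ell+1))\le F(\Delta(\ell))-c_*\ell^{-2\alpha}|\Delta(\ell)|^{-3/2}.
\]
\end{lemma}

\begin{proof}
Put $z:=\ell^\alpha\Delta(\ell)$ and
$u:=\ell^\alpha(\Delta(\ell+1)-\Delta(\ell))$. Then $\E_\ell u=0$ and
$|u|\le C\xi_{\ell+1}$. By \eqref{eq:jump} and the three conditions in $G_\ell$,
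\[
\bigl|u^i-b_i\bigl(D^i(\ell+1)-D^i(\ell)\bigr)\bigr|\le C\xi_{\ell+1}^2\ell^{-\kappa},
\qquad b_i:=\ell^\alpha/\gamma_{N^i(\ell)}\in[c,C].
\]
Compare each copy with its neutral run by Lemma~\ref{lem:compare}, with
$\delta=C\ell^{-\kappa}$. Together with Lemma~\ref{lem:probe}, this gives
\[
u=b_j\chi_0+u',\qquad\E_\ell|u'|^2\le C(\epsilon_hf_h+\ell^{-\kappa}).
\]
By Lemma~\ref{lem:F},
\[
\E_\ell F(z+u)-F(z)
\le|z|^{-3/2}\bigl(-cf_h+C\epsilon_hf_h+C\ell^{-\kappa}+C/\varrho\bigr),
\]
where $c$ and $C$ do not depend on $h$. Choose first $h$, and then $\varrho$ and
$\ell_*$, so that the bracket is at most $-cf_h/2$. Multiplying by
$\ell^{-\alpha/2}$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:coadapted}
If $1/2<p\le3/4$ and $y,\wh y$ are compatible, there is a co-adapted coupling that
succeeds almost surely.
\end{theorem}

\begin{proof}
After a first common cycle, proceed in rounds of three phases.
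\begin{enumerate}[label=\textnormal{(\roman*)}]
\item \emph{Waiting}: run common cycles, up to and including a discordant one.
\item \emph{Steering}: as long as $\ell^\alpha|\Delta(\ell)|>\varrho$, let cycle
$\ell+1$ be a $j$-probe with $|\Delta^j(\ell)|$ maximal.
\item Run one free cycle.
\end{enumerate}
The coupling succeeds if some waiting phase never ends.

\emph{Step 1: steering phases are finite.} For $\ell_0\ge\ell_*$, let $\sigma$ be the
first $\ell\ge\ell_0$ such that $G_\ell$ fails or cycle $\ell+1$ is not a probe. By
Lemma~\ref{lem:drift},
\[
\Phi_\ell:=F(\Delta(\ell\wedge\sigma))
+c_*\sum_{\ell_0\le l<\ell\wedge\sigma}l^{-2\alpha}|\Delta(l)|^{-3/2},
\qquad\ell\ge\ell_0,
\]
is a nonnegative supermartingale, and so is almost surely bounded. On
$\{\sigma=\infty\}$ the sequence $\Delta(\ell)$ is then bounded, and the series
diverges because $2\alpha\le1$. Hence $\sigma<\infty$ almost surely. Since $\ell_0$
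is arbitrary and $G_\ell$ holds eventually, every steering phase ends.

We also need a tail bound. Let $1\le\nu\le\ell_0$ be an integer, and suppose that
$\sigma\ge\ell_0+\nu$. Either $|\Delta(l)|\ge\ell_0^{-\alpha}\sqrt\nu$ for some
$l\in[\ell_0,\ell_0+\nu)$, or each of the first $\nu$ terms of the series is at least
$c\ell_0^{-\alpha/2}\nu^{-3/4}$. In both cases $\Phi$ reaches
$c\ell_0^{-\alpha/2}\nu^{1/4}$. The maximal inequality gives
\begin{equation}\label{eq:tail}
\PP_{\ell_0}(\sigma\ge\ell_0+\nu)
\le C\bigl(\ell_0^\alpha|\Delta(\ell_0)|\bigr)^{1/2}\nu^{-1/4}.
\end{equation}

\emph{Step 2: the counters stay close.} From now on we work on the event that there
are infinitely many rounds. We shall show that it is null. For large $\ell$, $G_\ell$
gives $\ell^{-\kappa}|K(\ell)|\le\ell^{0.02}$. By \eqref{eq:Q},
$|D(\ell)|=O(\ell^{0.02})$ at the ends of steering phases. Before the next steering
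phase, $D$ changes in at most two cycles, each of logarithmic size. Thus
\begin{equation}\label{eq:waiting}
Q_\ell+\ell^\alpha|\Delta(\ell)|=O(\ell^{0.02})
\end{equation}
throughout the waiting phases, end points included.

Every waiting phase ends with a discordant common cycle. By \eqref{eq:seed},
\eqref{eq:waiting} and the conditional Borel--Cantelli lemma, only $O(\ell^{0.02})$
rounds begin before cycle $\ell$. If the $i$-th steering phase starts at
$\tau_{\ell_i}$, we therefore have $i^{50}=O(\ell_i)$. Apply \eqref{eq:tail} at the
stopping time $\ell_i$, with $\nu=\lceil\ell_i^{1/4}\rceil$. Its right side is
\[
O\bigl(\ell_i^{\,0.01-1/16}\bigr)=O(i^{-5/2}),
\]
which is summable. By the conditional Borel--Cantelli lemma, for all large $i$ the
$i$-th steering phase lasts at most $\lceil\ell_i^{1/4}\rceil$ cycles. So
$O(\ell^{0.27})$ of the first $\ell$ cycles are discordant, and
\begin{equation}\label{eq:Kbetter}
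\ell^{-\kappa}|K(\ell)|=O(\ell^{-0.22}\log\ell).
\end{equation}

\emph{Step 3: conclusion.} By \eqref{eq:Q} and \eqref{eq:Kbetter}, all but finitely
many free cycles start with $|D|\le\varrho'$, for a deterministic $\varrho'$. From
such a state, a free cycle ends with $D=0$ with probability at least $c$. Indeed, by
\eqref{eq:parity}, we can make $D$ even by letting suitable neurons fire in the first
copy only, with $Z\le\underline\phi$ and $Z'>\overline\phi$. Next, a matched spike of
$\iota(j)$, with suitable opposite signs at $j$ and equal signs elsewhere, reduces
$|D^j|$ by $2$. All signs can be forced as in Lemma~\ref{lem:avalanche}, and none of
these points is sure. A bounded number of them, followed by a reset word, gives
$D=0$.

Hence infinitely many waiting phases start with $D=0$. Each of them ends with a
discordant common cycle started from $D=0$. But by \eqref{eq:seed} and
\eqref{eq:Kbetter}, the conditional probability that cycle $\ell+1$ is of this kind
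is $O(\ell^{-1.2})$. There are thus only finitely many such cycles, a contradiction.

So there are almost surely finitely many rounds. By Step~1, the last one consists of
an infinite waiting phase.
\end{proof}

\begin{remark}
In the setting of Theorem~\ref{thm:obstruction}, this coupling has
$\Err_\infty<\infty$ almost surely, although $\E\,\Err_t\ge ct^{2p-1}$ for large $t$.
\end{remark}

\section{Optimal coupling without adaptedness}
\label{sec:optimal}

We write $\|P-P'\|_{\rm TV}:=\sup_A|P(A)-P'(A)|$. The first lemma shows that states
whose memories differ by the square root of the counters have overlapping futures.

\begin{lemma}\label{lem:entropy}
There are $c,C>0$, independent of the states, such that
\[
\|P_y-P_{\wh y}\|_{\rm TV}
\le1-c\exp\Bigl(-C\,\frac{|s-\wh s|^2+|n-\wh n|^2}{\min_jn_j}\Bigr)
\]
whenever all $n_j$ and $\wh n_j$ are positive.
\end{lemma}

\begin{proof}
Suppose first that $x=\wh x$. Along any given spike train, the potentials and firing
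rates computed from $y$ and from $\wh y$ then agree. Only the thresholds differ. By
\eqref{eq:r}, at the $(i+1)$-th update of $j$ they differ by at most
$(|s_j-\wh s_j|+|n_j-\wh n_j|)/(n_j+i)$, and both lie in $[p_*,1-p_*]$. By the chain
rule, the relative entropy of $P_y$ with respect to $P_{\wh y}$ satisfies
\[
\operatorname{KL}\le C\sum_j\sum_{i\ge0}\frac{(|s_j-\wh s_j|+|n_j-\wh n_j|)^2}{(n_j+i)^2}
\le C\,\frac{|s-\wh s|^2+|n-\wh n|^2}{\min_jn_j}.
\]
Now use the Bretagnolle--Huber inequality
$1-\|P_y-P_{\wh y}\|_{\rm TV}\ge\frac12e^{-\operatorname{KL}}$
\cite[Lemma~2.6]{Tsybakov}.

In general, drive both copies by the same first $m$ points. With probability $c$
these form a reset word. The spike trains have then agreed so far, the potentials
are equal, and $D$ and $K$ are unchanged. The first case applies from that time on.
\end{proof}

\begin{lemma}\label{lem:sqrt}
Let $p>3/4$ and $t_\ell:=\ell\,\E\tau_1$. There is a coupling in which the event
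$\Omega_0:=\{L=\wh L\}$ has probability
$1-\|\mu_{n,s}-\mu_{\wh n,\wh s}\|_{\rm TV}$ and, almost surely on $\Omega_0$,
\begin{equation}\label{eq:sqrt}
\liminf_{\ell\to\infty}\frac{|D_{t_\ell}|+|K_{t_\ell}|}{\sqrt{\ell}}<\infty .
\end{equation}
\end{lemma}

\begin{proof}
Couple $L$ and $\wh L$ maximally. Given these, sample for each copy its own marked
Poisson process, from its conditional law. Each copy now has its own cycles. In this
proof, $\wh N(\ell)$ is the value of $\wh N$ at the end of cycle $\ell$ of the second
copy, $K(\ell):=N(\ell)-\wh N(\ell)$, and so on.

Consider first one copy, in its own filtration. For $\rho\in[-1,1]^m$, let
$\Psi(\rho)$ be the mean increment of $N$ in the second cycle when the thresholds are
frozen at $(1+\alpha\rho^j)/2$. By Lemma~\ref{lem:compare}, $\Psi$ is Lipschitz. The
potentials $X(\ell+1)$ depend only on cycle $\ell+1$. At the $i$-th point of cycle
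$\ell+2$, the thresholds are within $(\xi_{\ell+1}+i)/\ell$ of those at $\tau_\ell$.
Lemma~\ref{lem:compare} therefore gives
\[
\bigl|\E_\ell[N(\ell+2)-N(\ell+1)]-\Psi(r(\ell))\bigr|\le C/\ell .
\]
After centering by these conditional means, the increments with even indices are
martingale differences bounded in $L^2$, and so are those with odd indices. Hence
\begin{equation}\label{eq:average}
\E\Bigl|N(\ell)-\sum_{l=1}^{\ell-1}\Psi(r(l))\Bigr|\le C\sqrt\ell .
\end{equation}
The same holds for the second copy, with the same function $\Psi$.

Put $u_\ell:=\E[|K(\ell)|;\Omega_0]$. By Lemma~\ref{lem:erw},
$\E[|\Delta(\ell)|;\Omega_0]\le C\ell^{1/2-\alpha}$. The first two conditions in
$G_\ell$ concern each copy separately, so they still fail with probability
$O(\ell^{-b})$ for every $b$. Thus \eqref{eq:dictionary} gives
\begin{equation}\label{eq:Domega}
\E\bigl[|D(\ell)|+\ell\,|r(\ell)-\wh r(\ell)|;\Omega_0\bigr]
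\le C\sqrt\ell+C\ell^{-\kappa}u_\ell .
\end{equation}
With \eqref{eq:average} and the Lipschitz property of $\Psi$, we obtain
\[
u_\ell\le C\sqrt\ell+C\sum_{l<\ell}l^{-1-\kappa}u_l .
\]
By Gronwall's lemma and \eqref{eq:Domega},
$\E[|D(\ell)|+|K(\ell)|;\Omega_0]\le C\sqrt\ell$.

For each copy, $(\tau_\ell-t_\ell)/\sqrt\ell$ is tight. Hence so is the number of its
Poisson points between $\tau_\ell$ and $t_\ell$, divided by $\sqrt\ell$. The ratios in
\eqref{eq:sqrt} are therefore tight on $\Omega_0$, and Fatou's lemma proves the claim.
\end{proof}

\begin{theorem}\label{thm:optimal}
For all initial states $y$ and $\wh y$, the maximum over all couplings of the
probability of success is attained, and it equals
\[
\begin{cases}
1,&0<p\le3/4,\\
1-\|\mu_{n,s}-\mu_{\wh n,\wh s}\|_{\rm TV},&3/4<p<1 .
\end{cases}
\]
\end{theorem}

\begin{proof}
For $p>3/4$, success implies $L=\wh L$, which gives the upper bound.

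For the lower bound we use the maximal coupling theorem of Goldstein
\cite{Goldstein}; see also \cite[Chapter~4]{Thorisson}. It states that two random
sequences in a Polish space, with laws $P$ and $P'$, can be coupled so as to coincide
eventually with probability $1-\sup_A|P(A)-P'(A)|$, the supremum being over tail
events. We apply it to the spike trains cut into unit time intervals.

If $p>3/4$, take the coupling of Lemma~\ref{lem:sqrt}. If $p\le3/4$, take the
synchronous coupling and let $\Omega_0$ be the whole space. Then
$\E\,\Err_t=O(\sqrt t)$ by Lemma~\ref{lem:moment} (trivially if $p=1/2$), so
\eqref{eq:sqrt} holds in this case too.

Let $A$ be a tail event, and let $I_A$ and $\wh I_A$ be its indicators for the two
copies. For each $t$, $A$ is the event that the spike train after $t$, shifted to the
origin, belongs to some set $A_t$. By the Markov property and L\'evy's zero--one law,
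applied to each copy in its own filtration,
\[
P_{Y_{t_\ell}}(A_{t_\ell})\longrightarrow I_A,\qquad
P_{\wh Y_{t_\ell}}(A_{t_\ell})\longrightarrow\wh I_A
\qquad\text{almost surely}.
\]
All counters grow linearly. By \eqref{eq:sqrt} and Lemma~\ref{lem:entropy}, almost
surely on $\Omega_0$,
\[
|I_A-\wh I_A|\le\liminf_{\ell\to\infty}
\bigl\|P_{Y_{t_\ell}}-P_{\wh Y_{t_\ell}}\bigr\|_{\rm TV}<1 .
\]
So $I_A=\wh I_A$ on $\Omega_0$, and $|P_y(A)-P_{\wh y}(A)|\le1-\PP(\Omega_0)$.
Goldstein's theorem completes the proof.
\end{proof}

\begin{corollary}\label{cor:table}
Assume \textnormal{(A1)--(A3)} and $0<p<1$. Suppose that $(n,s)=(\wh n,\wh s)$, and
that $x$ and $\wh x$ differ in exactly one coordinate. Then:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item the synchronous coupling succeeds almost surely if and only if $p\le1/2$;
\item some co-adapted coupling succeeds almost surely if and only if $p\le3/4$;
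\item some coupling succeeds almost surely, whatever the value of $p$.
\end{enumerate}
\end{corollary}

\begin{proof}
The states are compatible, and $\Lambda_j(x)\ne\Lambda_j(\wh x)$ for every target $j$
of the perturbed neuron. Theorems~\ref{thm:sub} and~\ref{thm:super} give (i).
Part (i) and Theorems~\ref{thm:coadapted} and~\ref{thm:obstruction} give (ii).
Theorem~\ref{thm:optimal} gives (iii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BB} E.~Baur and J.~Bertoin, Elephant random walks and their connection to
P\'olya-type urns, \emph{Phys. Rev. E} 94 (2016), 052134.

\bibitem{Bercu} B.~Bercu, A martingale approach for the elephant random walk,
\emph{J. Phys. A} 51 (2018), 015201.

\bibitem{BM} P.~Br\'emaud and L.~Massouli\'e, Stability of nonlinear Hawkes processes,
\emph{Ann. Probab.} 24 (1996), 1563--1588.

\bibitem{BK} K.~Burdzy and W.~S.~Kendall, Efficient Markovian couplings: examples and
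counterexamples, \emph{Ann. Appl. Probab.} 10 (2000), 362--409.

\bibitem{CGS} C.~F.~Coletti, R.~Gava and G.~M.~Sch\"utz, Central limit theorem and
related results for the elephant random walk, \emph{J. Math. Phys.} 58 (2017), 053303.

\bibitem{DO} A.~Duarte and G.~Ost, A model for neural activity in the absence of
external stimuli, \emph{Markov Process. Related Fields} 22 (2016), 37--52.

\bibitem{GL} A.~Galves and E.~L\"ocherbach, Infinite systems of interacting chains with
memory of variable length: a stochastic model for biological neural nets,
\emph{J. Stat. Phys.} 151 (2013), 896--921.

\bibitem{Goldstein} S.~Goldstein, Maximal coupling, \emph{Z. Wahrsch. Verw. Gebiete}
46 (1979), 193--204.

\bibitem{Griffeath} D.~Griffeath, A maximal coupling for Markov chains,
\emph{Z. Wahrsch. Verw. Gebiete} 31 (1975), 95--106.

\bibitem{HM} T.~Hirscher and A.~Martinsson, Segregating Markov chains,
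arXiv:1510.03661.

\bibitem{HKL} P.~Hodara, N.~Krell and E.~L\"ocherbach, Non-parametric estimation of the
spiking rate in systems of interacting neurons, \emph{Stat. Inference Stoch. Process.}
21 (2018), 81--111.

\bibitem{Kursten} R.~K\"ursten, Random recursive trees and the elephant random walk,
\emph{Phys. Rev. E} 93 (2016), 032111.

\bibitem{London} M.~London, A.~Roth, L.~Beeren, M.~H\"ausser and P.~E.~Latham,
Sensitivity to perturbations in vivo implies high noise and suggests rate coding in
cortex, \emph{Nature} 466 (2010), 123--127.

\bibitem{MS} Z.~F.~Mainen and T.~J.~Sejnowski, Reliability of spike timing in
neocortical neurons, \emph{Science} 268 (1995), 1503--1506.

\bibitem{NPS} F.~A.~Najman, I.~Papageorgiou and S.~K.~C.~A.~da~Silveira, Spiking neural
networks with Elephant reinforcement, arXiv:2608.12839.

\bibitem{P} I.~Papageorgiou, Elephant reinforced Galves--L\"ocherbach networks,
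arXiv:2608.10183.

\bibitem{PPS} Y.~Peres, S.~Popov and P.~Sousi, Self-interacting random walks,
arXiv:1203.3459.

\bibitem{Qin} S.~Qin, Recurrence and transience of multidimensional elephant random
walks, arXiv:2309.09795.

\bibitem{ST} G.~M.~Sch\"utz and S.~Trimper, Elephants can always remember: exact
long-range memory effects in a non-Markovian random walk, \emph{Phys. Rev. E} 70
(2004), 045101.

\bibitem{Thorisson} H.~Thorisson, \emph{Coupling, Stationarity, and Regeneration},
Springer, 2000.

\bibitem{Tsybakov} A.~B.~Tsybakov, \emph{Introduction to Nonparametric Estimation},
Springer, 2009.

\bibitem{Williams} D.~Williams, \emph{Probability with Martingales}, Cambridge
University Press, 1991.

\end{thebibliography}

\end{document}
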